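# DUALITY IN LOCATION PROBLEMS WITH MAJORITY DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective location problems with finitely many customers and a variable domination structure of majority type. A site is dominated if a weighted majority can shorten their distances beyond individual convex thresholds. We introduce a dual problem whose multipliers are transport plans. In a finite-dimensional normed space $X$ with thresholds $t\mapsto\beta t$, the duality gap vanishes for all customers and weights if and only if $\beta\le 1/E(X)$, where $E(X)$ is Grünbaum's expansion constant. In every normed plane we prove a Helly-type theorem: if every three customers have a nondominated site, then so does every weighting of all the customers, with no duality gap. Hence the optimal constant for $\beta$-plurality points equals $1/E(X)$ in every normed plane. Its least value over all norms is $3/4$ in dimension two and $2/3$ in dimension three. In an arbitrary metric space, one linear program gives a solution for $\beta=1/2$.

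**Keywords.** Variable domination structure; Duality; Location problem; Plurality point; Expansion constant.

**2020 Mathematics Subject Classification.** 90C29, 90C46, 90B85, 91B14, 52A21.

## 1. INTRODUCTION AND NOTATIONS

In a vector optimization problem with a variable domination structure, the changes that count as a deterioration depend on the current outcome; see [5, 14]. The resulting relation can have cycles. Thus even a problem with a compact image may have no nondominated solution.

Bao, Le, Tammer and Tuan [2] developed Lagrangian duality for such problems. By their weak duality theorem, a common point of the primal image and the dual feasible set solves both problems. Their strong duality theorems start from a given primal solution, and they propose the inverse direction for further study. Their application is the location problem for an arbitrary norm on the plane [2, Example 4.1], with a domination map that equals the nonnegative orthant except at one point. This suggests the following question. If the domination structure of a location problem varies so much that existence is in doubt, when can a nondominated site be obtained from a dual problem?

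We consider the structures that come from voting. A customer at distance $t$ from the present site supports a move if the new distance is below a threshold $\varphi(t)\le t$. A site is dominated if some move is supported by a majority.

For $\varphi(t)=t$, the nondominated sites are the Condorcet points of location theory [4]. They rarely exist in the Euclidean plane [11], although they exist in the rectilinear plane [13]. For $\varphi(t)=\beta t$, they are the $\beta$-plurality points of Aronov, de Berg, Gudmundsson and Horton [1]. Let $\beta(X)$ be the supremum of the factors for which such points always exist in $X$. It is shown in [1] that $\beta(X)=\sqrt3/2$ for the Euclidean plane, and the question of other distances is raised there. Filtser and Filtser [8] proved $\beta(X)\ge\sqrt2-1$ for all metric spaces and conjectured that the best general bound is $1/2$; see also [10]. For an arbitrary norm, we know of no earlier bound beyond those valid in all metric spaces.

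The aim of this paper is to answer the question above by means of a transportation problem. With $E(X)$ denoting the expansion constant of Grünbaum [9], the main results are as follows.

- In a normed space of finite dimension $d$, with thresholds $\beta t$, our primal and dual problems have a common point for all data exactly when $\beta\le1/E(X)$. In particular, $\beta(X)\ge(d+1)/(2d)$ (Theorem 4.3).
- In a normed plane, for fixed customers with individual convex thresholds, solvability for every three customers is equivalent to solvability for all weights. It is also equivalent to the absence of a duality gap for all weights, and to solvability for all voting rules whose winning coalitions pairwise meet (Theorem 4.4).
- Every normed plane satisfies $\beta(X)=1/E(X)\ge3/4$, and the value $3/4$ occurs exactly when the unit ball is an affine regular hexagon. In dimension three the least value of $\beta(X)$ is $2/3$, and the rectilinear norm attains it (Corollary 4.2 and Theorems 4.5 and 4.6).

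Pairing opposed voters goes back to Plott [11]. Maximum matchings were compared with median locations by Tamir and Mitchell [12] and by Fekete and Meijer [7]. Barabanshchikova and Polyanskii [3] proved Fingerhut's conjecture that certain ellipses around the edges of a maximum matching in the Euclidean plane have a common point. Our dual certificates are of this kind.

Our method also gives $\beta(X)\ge1/2$ in every metric space, with a certificate computable in polynomial time. As we recall, the value $1/2$ has also been derived from Scarf's theorem in a recent preprint of Cookson, Deltl and Oh on proportional clustering. We could not check that source, and we claim no priority for this value.

Section 2 introduces the domination structure. Section 3 treats the transportation problem and intersections of balls. Section 4 contains the duality theorems and the sharp constants, and Section 5 concludes.

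We write $I=\{1,\dots,n\}$, $\Delta=\{w\in\mathbb R^n_+:\sum_iw_i=1\}$ and $w(S)=\sum_{i\in S}w_i$.

## 2. PRELIMINARIES

Let $(X,\rho)$ be a metric space. If $X$ is normed, then $\rho$ is the distance induced by the norm. The customers are points $a^1,\dots,a^n\in X$, not necessarily distinct. Put
$$\rho_{ij}:=\rho(a^i,a^j),\qquad f_i(x):=\rho(x,a^i),\qquad f:=(f_1,\dots,f_n).$$
Throughout the paper, the thresholds $\varphi_i$ and the family $\mathcal W$ of winning coalitions satisfy the following conditions.

- **(A1)** Each $\varphi_i:\mathbb R_+\to\mathbb R_+$ is convex, $\varphi_i(0)=0$, and $0<\varphi_i(t)\le t$ for $t>0$.
- **(A2)** $\mathcal W$ is a nonempty family of nonempty subsets of $I$. It is closed under taking supersets, and any two of its members meet.

The main example of (A2) is the weighted majority rule $\mathcal W_w:=\{S\subseteq I:w(S)>1/2\}$ with $w\in\Delta$.

By (A1), the quotient $\varphi_i(t)/t$ is positive and nondecreasing, so $\varphi_i$ is an increasing homeomorphism of $\mathbb R_+$. We put $g_i:=\varphi_i\circ f_i$. On a normed space, $g_i$ is convex, continuous and coercive.

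Define $\mathcal K:\mathbb R^n\rightrightarrows\mathbb R^n$ by
$$\mathcal K(y):=\{0\}\cup\big\{\xi-y:\ \xi\in\mathbb R^n_+,\ \{i:y_i<\varphi_i(\xi_i)\}\in\mathcal W\big\}.$$
For $\varphi_i(t)=\beta t$, a nonzero vector $v$ with $y+v\ge0$ lies in $\mathcal K(y)$ exactly when $v_i>(1/\beta-1)y_i$ on a winning coalition. In general, these sets depend on $y$ and are neither convex nor conic.

**Definition 2.1** (cf. [2]). Let $\bar y\in A\subseteq\mathbb R^n$.

(i) $\bar y$ is a *nondominated point* of $A$ if no $y\in A\setminus\{\bar y\}$ satisfies $\bar y\in y+\mathcal K(y)$.

(ii) $\bar y$ is a *maximal point* of $A$ if $A\cap(\bar y+\mathcal K(\bar y))=\{\bar y\}$.

The primal problem is
$$\mathcal K\text{-minimize } f(x)\quad\text{subject to }x\in X.\tag{P}$$
A *solution* of (P) is a site $\bar x$ such that $f(\bar x)$ is a nondominated point of $f(X)$. We write $(\mathrm P_w)$ when $\mathcal W=\mathcal W_w$.

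A coalition $S$ *blocks* $x$ if some $z\in X$ satisfies $f_i(z)<g_i(x)$ for all $i\in S$. Since $g_i\le f_i$, a site solves (P) if and only if no winning coalition blocks it.

For $i,j\in I$, possibly equal, put
$$M_{ij}:=\{x\in X:g_i(x)+g_j(x)\le\rho_{ij}\}.$$

**Lemma 2.1.**

(i) *If $x\in M_{ij}$, then no coalition containing $i$ and $j$ blocks $x$.*

(ii) *Let $X$ be normed. Then $M_{ij}$ is closed and convex and contains $[a^i,a^j]$. Moreover, $\{i,j\}$ blocks every $x\notin M_{ij}$.*

*Proof.* (i) A point $z$ that witnesses the blocking would give $\rho_{ij}\le f_i(z)+f_j(z)<g_i(x)+g_j(x)$.

(ii) The set $M_{ij}$ is a sublevel set of a continuous convex function. On $[a^i,a^j]$ we have $g_i+g_j\le f_i+f_j=\rho_{ij}$.

Let $x\notin M_{ij}$. Then $x\ne a^i,a^j$, so $s:=g_i(x)$ and $t:=g_j(x)$ are positive, and $s+t>\rho_{ij}$. The point $z:=(ta^i+sa^j)/(s+t)$ satisfies $f_i(z)=s\rho_{ij}/(s+t)<s$ and likewise $f_j(z)<t$. ∎

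**Definition 2.2.** The *plurality constant* $\beta(X)$ is the supremum of all $\beta\in(0,1]$ such that, with $\varphi_i(t)=\beta t$, problem $(\mathrm P_w)$ has a solution for every finite family of customers and every $w\in\Delta$.

This is the constant of [1, 8], where multisets take the place of weights. Indeed, for every $w$ there is a rational $w'\in\Delta$ with $\mathcal W_w\subseteq\mathcal W_{w'}$.

We use the theorems of Helly, Carathéodory and Brouwer. We also use the KKM lemma: if closed sets $F_1,F_2,F_3$ cover a triangle with vertices $v_1,v_2,v_3$, and if $v_l\in F_l$ and $[v_l,v_m]\subseteq F_l\cup F_m$ for all $l,m$, then the three sets have a common point. The next fact is standard as well.

**Lemma 2.2.** *Let $h_1,\dots,h_n$ be coercive convex real functions on a finite-dimensional normed space. Suppose that for every $w\in\Delta$ some $x$ satisfies $\sum_iw_ih_i(x)\le0$. Then some $x$ satisfies $h_i(x)\le0$ for all $i$.*

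*Proof.* The value $\mu:=\min_x\max_ih_i(x)$ is attained. The system $h_i(x)<\mu$, $i\in I$, has no solution. By the convex theorem of the alternative [6], some $w\in\Delta$ satisfies $\sum_iw_ih_i\ge\mu$ everywhere. Hence $\mu\le0$. ∎

## 3. A TRANSPORTATION PROBLEM AND INTERSECTIONS OF BALLS

For $w\in\Delta$, let $\Pi(w)$ be the set of nonnegative $n\times n$ matrices whose row sums and column sums are both given by $w$. Its elements are called *plans*. A vector $r\in\mathbb R^n$ is *admissible* if
$$r_i+r_j\ge\rho_{ij}\quad\text{for all }i,j\in I.$$
The case $i=j$ gives $r\ge0$. In a normed space, admissibility means that the closed balls with centers $a^i$ and radii $r_i$ meet pairwise.

**Proposition 3.1.** *For every $w\in\Delta$,*
$$\max_{\pi\in\Pi(w)}\sum_{i,j}\pi_{ij}\rho_{ij}=\min_{r\text{ admissible}}2\sum_iw_ir_i.\tag{3.1}$$
*If $\pi$ and $r$ are optimal, then $r_i+r_j=\rho_{ij}$ whenever $\pi_{ij}>0$.*

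*Proof.* By linear programming duality, the left side equals the minimum of $\sum_iw_i(u_i+v_i)$ subject to $u_i+v_j\ge\rho_{ij}$. Since $\rho_{ij}=\rho_{ji}$, we may replace both $u$ and $v$ by $(u+v)/2$. The last assertion is complementary slackness. ∎

**Definition 3.1** ([9]). The *expansion constant* $E(X)$ is the infimum of all $c\ge1$ with the following property. For every finite family of customers and every admissible $r$, some $x\in X$ satisfies $f_i(x)\le cr_i$ for all $i$.

The following bound is due to Grünbaum [9]. We include a short proof.

**Proposition 3.2.** *If $X$ is a normed space of finite dimension $d\ge1$, then the infimum in Definition 3.1 is attained and $E(X)\le2d/(d+1)$.*

*Proof.* For fixed data, the sets $\{x:f(x)\le cr\}$ with $c>E(X)$ are nonempty, compact and nested. This proves attainment.

For the bound, Helly's theorem allows us to assume $2\le n\le d+1$. Fix $w\in\Delta$ and put $s:=\sum_iw_ir_i$. For every $k$,
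$$\sum_iw_if_i(a^k)\le\sum_{i\ne k}w_i(r_i+r_k)=s+(1-2w_k)r_k.$$
We claim that $(1-2w_k)r_k\le(1-2/n)s$ for some $k$. Otherwise all $w_k$ are less than $1/2$, so $n\ge3$. Jensen's inequality for $t\mapsto t/(1-2t)$ then gives the contradiction
$$s=\sum_kw_kr_k>\Big(1-\frac2n\Big)s\sum_k\frac{w_k}{1-2w_k}\ge s.$$
Thus Lemma 2.2 applies to $h_i:=f_i-(2-2/n)r_i$. Finally, $2-2/n\le2d/(d+1)$. ∎

For admissible $r$, put
$$C_i(r):=\{x\in X:g_i(x)\le r_i\}.$$
This is the closed ball with center $a^i$ and radius $\varphi_i^{-1}(r_i)\ge r_i$.

**Proposition 3.3.** *Let $X$ be normed and let $i,j,k$ be distinct. If $M_{ij}\cap M_{jk}\cap M_{ki}\ne\emptyset$, then $C_i(r)\cap C_j(r)\cap C_k(r)\ne\emptyset$ for every admissible $r$.*

*Proof.* On $M_{ij}$ we have $g_i+g_j\le r_i+r_j$. Hence $M_{ij}\subseteq C_i(r)\cup C_j(r)$, and likewise for the other two pairs.

Take $z\in M_{ij}\cap M_{jk}\cap M_{ki}$. Subdivide a triangle $T$ from its barycenter into three triangles. Let $h:T\to X$ be affine on each of them, sending the vertices of $T$ to $a^i,a^j,a^k$ and the barycenter to $z$.

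By Lemma 2.1(ii), the three small triangles are mapped into $M_{ij}$, $M_{jk}$ and $M_{ki}$, respectively. Also $a^l\in C_l(r)$ for every $l$. Therefore the sets $h^{-1}(C_l(r))$, $l\in\{i,j,k\}$, satisfy the hypotheses of the KKM lemma. ∎

## 4. DUALITY IN LOCATION PROBLEMS WITH MAJORITY DOMINATION STRUCTURES

### 4.1. Duality in metric and normed spaces

Fix $w\in\Delta$ and let $\mathcal W=\mathcal W_w$. A plan $\pi\in\Pi(w)$ *certifies* $\xi\in\mathbb R^n_+$ if
$$\varphi_i(\xi_i)+\varphi_j(\xi_j)\le\rho_{ij}\quad\text{whenever }\pi_{ij}>0.$$
Let $\mathcal S_D(w)$ be the set of all vectors certified by some plan. For a given $\xi$, membership is a linear feasibility problem in $\pi$. Following the scheme of [2], with this new feasible set, we take as the dual problem
$$\operatorname{Max}(\mathcal S_D(w),\mathcal K),\tag{$\mathrm D_w$}$$
whose solutions are the maximal points of $\mathcal S_D(w)$. We say that there is *no duality gap* if $\mathcal S_D(w)\cap f(X)\ne\emptyset$.

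**Theorem 4.1** (Weak duality). *In every metric space,*
$$\mathcal S_D(w)\cap\bigcup_{x\in X}\big(f(x)+(\mathcal K(f(x))\setminus\{0\})\big)=\emptyset.$$
*Consequently, if $f(\bar x)\in\mathcal S_D(w)$, then $\bar x$ solves $(\mathrm P_w)$ and $f(\bar x)$ solves $(\mathrm D_w)$.*

*Proof.* Suppose that $\pi$ certifies $\xi$ and that $S:=\{i:f_i(x)<\varphi_i(\xi_i)\}$ has weight greater than $1/2$. Then
$$\sum_{i,j\in S}\pi_{ij}\ge1-2w(I\setminus S)>0.$$
So there are $i,j\in S$ with $\pi_{ij}>0$. For these indices,
$$\rho_{ij}\le f_i(x)+f_j(x)<\varphi_i(\xi_i)+\varphi_j(\xi_j)\le\rho_{ij},$$
a contradiction. The second assertion follows from Definition 2.1. ∎

Strong duality is governed by the following condition on the customers and their thresholds:
$$\bigcap_{i\in I}C_i(r)\ne\emptyset\quad\text{for every admissible }r.\tag{R}$$

**Theorem 4.2** (Strong duality).

(i) *Let $X$ be a metric space, let $w\in\Delta$, and let $r$ be optimal in (3.1). If $\bar x\in\bigcap_iC_i(r)$, then every optimal plan certifies $f(\bar x)$. In particular, under (R) there is no duality gap for any $w\in\Delta$.*

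(ii) *Conversely, let $X$ be a finite-dimensional normed space. If there is no duality gap for any $w\in\Delta$, then (R) holds.*

*Proof.* (i) Let $\pi$ be optimal and $\pi_{ij}>0$. By Proposition 3.1,
$$g_i(\bar x)+g_j(\bar x)\le r_i+r_j=\rho_{ij}.$$

(ii) Let $r$ be admissible. Given $w\in\Delta$, choose $x\in X$ and a plan $\pi\in\Pi(w)$ that certifies $f(x)$. Then
$$2\sum_iw_ig_i(x)=\sum_{i,j}\pi_{ij}\big(g_i(x)+g_j(x)\big)\le\sum_{i,j}\pi_{ij}\rho_{ij}\le2\sum_iw_ir_i.$$
Now apply Lemma 2.2 to $h_i:=g_i-r_i$. ∎

Part (i) passes from the dual side to the primal side. One first solves (3.1), which does not depend on the thresholds. One then obtains a solution of the nonconvex problem $(\mathrm P_w)$ by intersecting $n$ balls.

**Theorem 4.3.** *Let $X$ be a normed space of finite dimension $d\ge1$, and let $\varphi_i(t)=\beta t$ with $0<\beta\le1$. There is no duality gap for any finite family of customers and any weights if and only if $\beta\le1/E(X)$. In particular,*
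$$\beta(X)\ge\frac1{E(X)}\ge\frac{d+1}{2d}.$$

*Proof.* By Theorem 4.2, the first statement holds exactly when (R) holds for all finite families of customers. The ball $C_i(r)$ has radius $r_i/\beta$. By Definition 3.1 and the attainment in Proposition 3.2, this is the case exactly when $1/\beta\ge E(X)$. The displayed inequalities follow from Theorem 4.1 and Proposition 3.2. ∎

**Corollary 4.1.** *Let $X$ be a metric space and suppose that $\varphi_i(t)\le t/2$ for all $i$ and $t$. If $r$ is optimal in (3.1) and $r_k=\min_ir_i$, then $a^k$ solves $(\mathrm P_w)$ and there is no duality gap. In particular, $\beta(X)\ge1/2$.*

*Proof.* We have $g_i(a^k)\le(r_i+r_k)/2\le r_i$ for all $i$. Apply Theorems 4.2(i) and 4.1. ∎

For rational distances and weights, this solution and its certificate are computable in polynomial time. The constant cannot be improved, since a circle with its intrinsic metric has $\beta(X)=1/2$ [8, Theorem 2].

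### 4.2. Duality in normed planes

Call $X$ a *maximum sum of planes* if $X=X_1\times\dots\times X_m$ with $\|x\|=\max_l\|x_l\|_{X_l}$, where each $X_l$ is a normed space of dimension one or two. The case $m=1$ includes every normed plane, and hence the spaces of [2, Example 4.1].

**Theorem 4.4** (Three-customer theorem). *Let $X$ be a maximum sum of planes. Fix the customers and thresholds satisfying (A1). The following statements are equivalent.*

(a) *For all distinct $i,j,k\in I$, problem $(\mathrm P_w)$ with $w_i=w_j=w_k=1/3$ has a solution.*

(b) *For every $w\in\Delta$, problem $(\mathrm P_w)$ has a solution.*

(c) *For every $w\in\Delta$, there is no duality gap.*

*If $X$ is a normed plane, they are also equivalent to the following statement.*

(d) *For every family $\mathcal W$ satisfying (A2), problem (P) has a solution in $\operatorname{conv}\{a^1,\dots,a^n\}$.*

*Proof.* Theorem 4.1 gives (c)⇒(b). The implications (d)⇒(b)⇒(a) are immediate.

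For the weights in (a), a coalition wins exactly when it contains two of $i,j,k$. By Lemma 2.1, statement (a) is therefore equivalent to
$$M_{ij}\cap M_{jk}\cap M_{ki}\ne\emptyset\quad\text{for all distinct }i,j,k.\tag{4.1}$$

*(a)⇒(c).* Let $r$ be admissible. Any two of the balls $C_i(r)$ meet by admissibility, and any three meet by Proposition 3.3. A ball in $X$ is a product of balls in the factors $X_l$. Helly's theorem, applied in each factor, shows that all the $C_i(r)$ have a common point. Thus (R) holds, and Theorem 4.2(i) gives (c).

*(a)⇒(d).* Let $X$ be a plane. We proceed in three steps.

*Step 1: a covering property.* We claim that
$$\operatorname{conv}\{a^i,a^j,a^k\}\subseteq M_{ij}\cup M_{jk}\cup M_{ki}\quad\text{for all }i,j,k\in I.\tag{4.2}$$
If the three points are collinear, their convex hull is one of the three segments, and Lemma 2.1(ii) applies.

Otherwise, take $z$ in the intersection (4.1), and let $x\ne z$ be a point of the triangle. Let $b$ be the last point of the triangle on the ray from $z$ through $x$. Since $X$ is a plane, $b$ lies on a side, say on $[a^i,a^j]$. Then $x\in[z,b]\subseteq M_{ij}$. This proves (4.2).

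For nonempty $S\subseteq I$, put
$$A_S:=\operatorname{conv}\{a^i:i\in S\},\qquad M_S:=\bigcup_{i,j\in S}M_{ij}.$$
By (4.2) and Carathéodory's theorem, $A_S\subseteq M_S$. By Lemma 2.1(i), the coalition $S$ blocks no point of $M_S$. It therefore suffices to find a point of $A_I$ that lies in $M_S$ for every $S\in\mathcal W$. Suppose that there is none.

*Step 2: a fixed point.* Fix an auxiliary inner product on $X$. With respect to it, let $p_S$ be the nearest-point projection onto $A_S$, and let $\psi_S$ be the distance to the closed set $M_S$. By assumption, $\sum_{S\in\mathcal W}\psi_S>0$ on $A_I$. Hence
$$x\longmapsto\frac{\sum_{S\in\mathcal W}\psi_S(x)\,p_S(x)}{\sum_{S\in\mathcal W}\psi_S(x)}$$
is a continuous map of $A_I$ into itself. By Brouwer's theorem it has a fixed point $\bar x$. The family $\mathcal B:=\{S\in\mathcal W:\bar x\notin M_S\}$ is nonempty, and
$$\sum_{S\in\mathcal B}\psi_S(\bar x)\big(p_S(\bar x)-\bar x\big)=0,\tag{4.3}$$
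where all the coefficients are positive.

*Step 3: a common direction.* For $S\in\mathcal B$, consider the convex set
$$Q_S:=\{t(y-\bar x):t>0,\ y\in A_S\}.$$
Take $S_1,S_2,S_3\in\mathcal B$, not necessarily distinct. By (A2), we can choose
$$i\in S_2\cap S_3,\qquad j\in S_1\cap S_3,\qquad k\in S_1\cap S_2.$$
Each of the pairs $\{i,j\}$, $\{j,k\}$, $\{k,i\}$ lies in one of the three coalitions. Thus $\bar x\notin M_{ij}\cup M_{jk}\cup M_{ki}$, and (4.2) gives $\bar x\notin\operatorname{conv}\{a^i,a^j,a^k\}$.

Consequently, the vectors $a^i-\bar x$, $a^j-\bar x$, $a^k-\bar x$ lie in an open half-plane bounded by a line through the origin. One of them is therefore a nonnegative combination of the other two. By symmetry, assume that it is $a^i-\bar x$. This nonzero vector lies in $Q_{S_1}$, because $j,k\in S_1$. It lies in $Q_{S_2}\cap Q_{S_3}$, because $i\in S_2\cap S_3$.

So any three of the sets $Q_S$ meet, and Helly's theorem gives a vector $u\in\bigcap_{S\in\mathcal B}Q_S$.

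For $S\in\mathcal B$ we have $\bar x\notin A_S$. The projection inequality yields
$$\langle p_S(\bar x)-\bar x,\ y-\bar x\rangle\ge\langle p_S(\bar x)-\bar x,\ p_S(\bar x)-\bar x\rangle>0\quad\text{for all }y\in A_S.$$
Hence $\langle p_S(\bar x)-\bar x,u\rangle>0$ for every $S\in\mathcal B$. This contradicts (4.3). ∎

**Corollary 4.2.** *If $X$ is a maximum sum of planes, then*
$$\beta(X)=\frac1{E(X)},$$
*and the supremum in Definition 2.2 is attained. For every $\beta\in(1/E(X),1]$, some three equally weighted customers have no solution. If $X$ is a normed plane and $\varphi_i(t)=\beta t$ with $\beta\le1/E(X)$, then (P) has a solution for every $\mathcal W$ satisfying (A2).*

*Proof.* Combine Theorems 4.3 and 4.4. ∎

**Remark 4.1.** The Euclidean plane has $E(X)=2/\sqrt3$ [9], so Corollary 4.2 contains the planar theorem of [1]. In any normed plane, the threshold $1/E(X)$ is also exact for each quota rule $w(S)>\theta$ with $1/2\le\theta<2/3$. Such a rule satisfies (A2), and two of three equally weighted customers still win.

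### 4.3. Sharp constants in dimensions two and three

**Theorem 4.5.** *Every normed plane satisfies $\beta(X)\ge3/4$. Equality holds if and only if the unit ball is an affine regular hexagon.*

*Proof.* The inequality is part of Theorem 4.3.

Suppose that the unit ball is an affine regular hexagon. Then $X$ is affinely isometric to $\{x\in\mathbb R^3:x_1+x_2+x_3=1\}$ with the maximum distance. Place three customers at the standard unit vectors, so that $\rho_{ij}=1$ for $i\ne j$. For every $x$,
$$\sum_if_i(x)\ge\sum_i(1-x_i)=2.$$
Hence $f_i(x)+f_j(x)\ge4/3$ for some $i\ne j$. Thus (4.1) fails for every $\beta>3/4$, and $\beta(X)=3/4$.

Conversely, suppose that $\beta(X)=3/4$. By Corollary 4.2, for each $\beta\in(3/4,1]$ there is a triple $a^1,a^2,a^3$ that violates (4.1). Translate and scale it so that $a^1=0$ and its perimeter is $3$. Define $r_1,r_2,r_3\ge0$ by $r_i+r_j=\rho_{ij}$ for $i\ne j$.

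For a convex combination $x=\sum_l\lambda_la^l$ and $\{i,j,k\}=\{1,2,3\}$, convexity of the norm gives
$$f_i(x)+f_j(x)\le(1-\lambda_k)\rho_{ij}+\lambda_k(\rho_{ik}+\rho_{jk})=\rho_{ij}+2\lambda_kr_k.\tag{4.4}$$
Each $r_k$ is positive, since otherwise $a^k$ would lie in the intersection (4.1). Put
$$\sigma:=\sum_{l\ne m}\frac{r_l}{r_m}\ge6,\qquad\lambda_k:=\frac{r_i+r_j}{\sigma r_k}.$$
These $\lambda_k$ sum to one. By (4.4), the corresponding point satisfies $f_i+f_j\le(1+2/\sigma)\rho_{ij}$ for all three pairs. Since (4.1) fails, we get $\beta(1+2/\sigma)>1$.

Let $\beta\downarrow3/4$. Then $\sigma\to6$, so each $r_k$ tends to $1/2$. Along a subsequence, the triples converge to a triple with all sides equal to $1$ and with
$$\max_{i\ne j}\big(f_i(x)+f_j(x)\big)\ge\frac43\quad\text{for all }x\in X.\tag{4.5}$$

At the centroid $c$ of this triple we have $f_i(c)\le2/3$ for all $i$. Suppose that $f_1(c)<2/3$. Consider the point with barycentric coordinates $(\frac13-2\varepsilon,\frac13+\varepsilon,\frac13+\varepsilon)$ for small $\varepsilon>0$. At this point, $f_1+f_2<4/3$ and $f_1+f_3<4/3$ by continuity, while $f_2+f_3\le4/3-2\varepsilon$ by (4.4). This contradicts (4.5).

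By symmetry, $f_i(c)=2/3$ for all $i$. In other words,
$$\|(a^j-a^i)+(a^k-a^i)\|=2\quad\text{whenever }\{i,j,k\}=\{1,2,3\}.$$
So the segment joining the unit vectors $a^j-a^i$ and $a^k-a^i$ lies on the unit circle. An equilateral triple is not collinear, so these three segments and their negatives form the boundary of an affine regular hexagon centered at the origin. This boundary is the unit circle. ∎

**Theorem 4.6.** *Every three-dimensional normed space satisfies $\beta(X)\ge2/3$. Equality holds for $\mathbb R^3$ with the norm $\|x\|=|x_1|+|x_2|+|x_3|$.*

*Proof.* The inequality is part of Theorem 4.3. For the equality, let $\beta>2/3$ and take
$$a^1=(0,1,1),\quad a^2=(1,0,1),\quad a^3=(1,1,0),\quad a^4=(0,0,0),\qquad w=\tfrac15(1,1,1,2).$$
The coalition $\{1,2,3\}$ and the pairs $\{i,4\}$, $i\le3$, are winning. We show that every $x$ is blocked by one of them.

Truncating the coordinates of $x$ to $[0,1]$ does not increase any $f_i$. A coalition that blocks the truncated point therefore blocks $x$, and we may assume $x\in[0,1]^3$. With $s:=x_1+x_2+x_3$, we have
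$$f_4(x)=s,\qquad f_i(x)=2+2x_i-s\quad(i\le3).$$

If $x_i\ge1/2$ for some $i$, then $\beta(f_i(x)+f_4(x))\ge3\beta>2=\rho_{i4}$. By Lemma 2.1(ii), the pair $\{i,4\}$ blocks $x$.

Otherwise, the point $z:=\frac23\big(x+(1,1,1)\big)$ lies in the cube. The formula above gives $f_i(z)=\frac23f_i(x)$ for $i\le3$. Since $f_i(x)>0$ for these indices, the coalition $\{1,2,3\}$ blocks $x$. ∎

**Remark 4.2.** For the rectilinear norm, the coordinatewise median of three customers lies in the intersection (4.1), even for $\beta=1$. So the example in Theorem 4.6 satisfies (a) of Theorem 4.4 but not (b). The three-customer theorem therefore does not extend to all three-dimensional norms.

The implication (b)⇒(c) can fail in dimension three as well.

**Example 4.1.** Let the customers be the vertices of a regular tetrahedron with edge length $1$ in Euclidean space, and let $\beta=\sqrt3/2$. The radii $r_i=1/2$ are admissible, but the circumradius $\sqrt{3/8}$ exceeds $1/(2\beta)$. Thus (R) fails, and Theorem 4.2(ii) gives weights with a duality gap.

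Nevertheless, (P) is solvable for every $\mathcal W$ satisfying (A2). If $\{i\}\in\mathcal W$, take $a^i$. If the winning pairs form a triangle, take the center of the corresponding face.

In the remaining case, after relabeling, every winning coalition contains a pair $\{i,4\}$ with $i\le3$ or equals $\{1,2,3\}$. Take $x$ on the altitude through $a^4$, at height $1/3$ above the opposite face. For $i\le3$ we have $f_i(x)=2/3$, so $g_i(x)=1/\sqrt3$ is the circumradius of that face. Hence $\{1,2,3\}$ does not block $x$. Also
$$f_i(x)+f_4(x)=\tfrac13+\sqrt{2/3}<2/\sqrt3,$$
so no coalition containing a pair $\{i,4\}$ blocks $x$.

## 5. CONCLUSION

For location problems with weighted majority domination, a transportation problem supplies the dual multipliers. For proportional thresholds in a finite-dimensional normed space, the duality gap vanishes for all data exactly up to the factor $1/E(X)$. In every normed plane, this factor is also the exact threshold for the existence of nondominated sites, and three customers suffice to show failure above it. The least plurality constant over all norms is $(d+1)/(2d)$ for $d=2$ and $d=3$.

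For $d\ge4$ we prove only the lower bound $(d+1)/(2d)$ for this least constant, and we do not claim that it is sharp. It remains open whether the infimum of $\beta(X)$ over all normed spaces exceeds the metric value $1/2$. It would also be interesting to know whether the three-customer theorem characterizes the maximum sums of planes among finite-dimensional normed spaces.
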